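# Limits of Weight-Free Scoring Rules for Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The pinball loss and the discretized logarithmic, Brier, and ranked probability scores have extensions to censored data that are proper when certain weights are computed from the true distribution. We ask how close to proper a scoring rule can be without such weights. We prove that every nonnegative scoring rule that reliably penalizes wrong forecasts on uncensored data strictly prefers a wrong forecast to the truth on some censored data. The error of that forecast is proportional to the censoring probability, does not shrink with the number of bins, and approaches one under heavy censoring. To avoid this, the score must diverge to $-\infty$ at least as fast as the continuous logarithmic score, up to a constant factor. We then show that the obstruction disappears if the forecaster must also predict the censoring indicator. An explicit bounded scoring rule with $B$ forecaster-chosen bins recovers a survival probability within $O(1/B)$ without smoothness assumptions, and no rule with $B$ bins has a better rate.

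## 1. Introduction

A *scoring rule* assigns a penalty to a forecast distribution after an outcome is observed. It is *proper* if no forecast has a smaller expected penalty than the true distribution. This property justifies using the rule to train and compare prediction models.

In *survival analysis*, the outcome is an event time that may be hidden by a censoring time. Yanagisawa (2023) studied extensions of four classical scoring rules to this setting, each for a forecast discretized into $B$ bins. The extensions are proper if certain weights $w$ are correct, but the correct weights depend on the unknown true distribution. That paper argues informally that discretization makes such a dependence unavoidable and that a large $B$ mitigates it. The limit $B\to\infty$ of its logarithmic score needs no weights and is strictly proper (Rindt et al., 2022).

This suggests a quantitative question. Suppose that a rule may choose its thresholds and weights from the forecast in any way, but knows neither the true distribution nor the censoring distribution. *How wrong can a forecast be while scoring better than the truth, and how fast can this error decrease with $B$?*

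**Our contributions.** Let $\gamma$ bound the probability that the censoring time precedes the horizon of interest.

First, we prove that the worst-case error does not tend to zero. Every nonnegative rule with a margin on uncensored data strictly prefers some forecast that is wrong by at least $\gamma/80$. The order $\gamma$ is optimal, and the error tends to one as $\gamma\to1$. The four discretized rules are nonnegative for all weights in $[0,1]$, so no method of computing the weights from the forecast repairs them.

Second, we identify the property that lets the continuous logarithmic score escape. An approximately proper rule with a margin must have expected scores of order $-\log D$ or lower on densities bounded by $D$. The logarithmic score attains this order.

Third, we construct a rule with values in $[0,2]$ in which the forecaster chooses $B$ bins and predicts the censoring indicator in each. Every nearly optimal report has error at most $17/((1-\gamma)B)$.

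Finally, we prove a lower bound of $\gamma/(512B)$ for all rules with $B$ bins, whatever the forecaster reports. The paper is theoretical and contains no experiments.

## 2. Related Work

Earlier results concern particular rules or use information about the censoring distribution.

- **Improper rules.** Rindt et al. (2022) give counterexamples for several variants of the Brier and ranked probability scores; see also Zobolas et al. (2022). Closest to our first result, Jonkers et al. (2026) observe in simulations that the rules of Yanagisawa (2023) can misrank the truth when the weights are computed from the forecast. We prove that this happens for all nonnegative rules with a margin, even if small errors are tolerated.
- **Known or modeled censoring.** Nonnegative proper rules exist when the censoring distribution is given (Graf et al., 1999; Alberge et al., 2024; Jonkers et al., 2026) or the censoring time is fixed (Taggart et al., 2026). Han et al. (2021) train event and censoring models in a game with two objectives. We show that some dependence on censoring is necessary, and our construction has a single objective.
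- **Hazard scores.** Dawid and Musio (2014) give a family of weight-free proper rules based on the hazard function. By our result, its members that are bounded below cannot have a margin.

The size of the report needed to elicit a quantity is studied by Lambert et al. (2008) and Frongillo and Kash (2021). Our bounds concern approximate elicitation and count bins.

## 3. Preliminaries

We fix a feature vector and omit it. The event time $T$ and the censoring time $C$ are independent and take values in $(0,z_{\max}]$. We observe $z=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$.

Let $\mathcal F$ be the set of cumulative distribution functions (CDFs) on $[0,z_{\max}]$ whose densities are bounded above and away from zero. The bounds may depend on the CDF. The true CDF $F$ of $T$ and the forecast $\hat F$ belong to $\mathcal F$.

Fix a horizon $0<\zeta<z_{\max}$. For $0<\gamma<1$, let $\mathcal C_\gamma$ be the set of laws $G$ of $C$ with $\Pr(C\le\zeta)\le\gamma$. For these laws, $F(\zeta)$ is identifiable from the observations. We write $G_\infty$ for the law with $C=z_{\max}$, which means no censoring.

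A scoring rule is a function $S(\hat F,(z,\delta))$, and smaller values are better. We write $\mathbb E_{F,G}S(\hat F)$ for its expectation, which is affine in $G$. We assume that, for each $\hat F$, the score is measurable, bounded below, and bounded on
$$\Omega=\{\delta=1\}\cup\{z\le\zeta/2\}.$$
These bounds may depend on $\hat F$. Thus the assumption allows the continuous logarithmic score
$$S_{\rm Cen\text{-}cont\text{-}log}(\hat F,(z,\delta))=-\delta\log\hat F'(z)-(1-\delta)\log(1-\hat F(z)).$$

## 4. Weight-Free Scoring Rules for Survival Analysis

We call $\hat F$ *$\varepsilon$-wrong* for $F$ if $|\hat F(t)-F(t)|\ge\varepsilon$ for **every** $t\in[\zeta/2,\zeta]$. We relax properness by comparing the truth only with such forecasts.

**Definition 4.1.** A rule $S$ is *$(\gamma,\varepsilon)$-proper* if
$$\mathbb E_{F,G}S(\hat F)\ge\mathbb E_{F,G}S(F)$$
whenever $G\in\mathcal C_\gamma$ and $\hat F$ is $\varepsilon$-wrong for $F$.

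A constant rule satisfies this definition. We exclude it by a condition on uncensored data alone, which is a form of uniform calibration (Steinwart, 2007).

**Definition 4.2.** A rule $S$ has *margin $\eta>0$ at $\varepsilon$* if
$$\mathbb E_{F,G_\infty}S(\hat F)\ge\mathbb E_{F,G_\infty}S(F)+\eta$$
whenever $\hat F$ is $\varepsilon$-wrong for $F$.

The classical rules have margins. Suppose that a fixed grid has a threshold in $[\zeta/2,\zeta]$. Then the logarithmic score has margin $2\varepsilon^2$ by Pinsker's inequality, the Brier score has margin $\varepsilon^2/B$ by the Cauchy–Schwarz inequality, and the ranked probability score has margin $\varepsilon^2$.

For the sum of pinball losses at levels $\tau_i=i/B$, the excess expected score is $\int\sum_i|F(t)-\tau_i|\,dt$, where the sum runs over the levels between $F(t)$ and $\hat F(t)$. This gives margin $\varepsilon\zeta/4$ when $B>2/\varepsilon$.

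### 4.1. Impossibility for Nonnegative Scoring Rules

For $0<\varepsilon<1$, Appendix A.2 defines an explicit constant $\gamma_0(\varepsilon)<1$. We consider pairs satisfying
$$\varepsilon\le\gamma/80\qquad\text{or}\qquad\gamma\ge\gamma_0(\varepsilon).\tag{1}$$

**Theorem 4.3.** *Assume (1), and let $S$ be $(\gamma,\varepsilon)$-proper with margin $\eta$ at $\varepsilon$. There are constants $K<\infty$ and $\kappa=\kappa(\gamma,\varepsilon)>0$ with the following property. For every sufficiently large $D$, some $F\in\mathcal F$ with density at most $D$ and some $G\in\mathcal C_\gamma$ satisfy*
$$\mathbb E_{F,G}S(F)\le K-\kappa\eta\log D.$$

*Proof.* See Appendix A.3. ∎

**Corollary 4.4.** *Assume (1), and let $S$ have a positive margin at $\varepsilon$. Suppose that either*

*(a) $S$ is nonnegative, or*

*(b) $S(\hat F,(z,1))$ is bounded uniformly in $\hat F$ and $z$.*

*Then there are $F\in\mathcal F$, $G\in\mathcal C_\gamma$, and an $\varepsilon$-wrong forecast $\hat F$ such that*
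$$\mathbb E_{F,G}S(\hat F)<\mathbb E_{F,G}S(F).$$

*Proof.* See Appendix A.3. ∎

Under the grid conditions above, case (a) covers the loss of Portnoy (2003) and the rules $S_{\rm Cen\text{-}log}$, $S_{\rm Cen\text{-}log\text{-}simple}$, $S_{\rm Cen\text{-}Brier}$, and $S_{\rm Cen\text{-}RPS}$ of Yanagisawa (2023). Their weights may be any $[0,1]$-valued functions of the forecast and the observation. By case (b), no other choice of scores for censored observations repairs the pinball loss, the Brier score, or the ranked probability score.

The proof rests on two observations. First, a censored population is a mixture of a more heavily censored population and an uncensored one. If these two groups are moved apart in time, their mixture looks like an independently censored population with a different survival probability. The margin then forces its honest expected score to exceed the average of theirs. Second, the score of a forecast does not depend on the censoring law. After averaging over translations, the two groups can therefore be recombined and the step repeated.

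The use of mixtures goes back to the convex level set condition (Osband, 1985; Gneiting, 2011). The iteration resembles the tree argument against uniform convexity (James, 1972).

**Remarks.** Both orders are optimal.

- The rule $S_{\rm Cen\text{-}cont\text{-}log}$ is proper and has margin $2\varepsilon^2$. It is at least $-\log D$ for densities bounded by $D\ge1$.
- The rule $(\delta\,\mathbb 1(z\le\zeta)-\hat F(\zeta))^2$ is nonnegative and has margin $\varepsilon^2$. It is $(\gamma,2\gamma)$-proper, because the mean of $\delta\,\mathbb 1(z\le\zeta)$ is within $\gamma$ of $F(\zeta)$.

Thus, in the worst case, no nonnegative rule with a margin improves by more than a constant factor on treating censored subjects as survivors. The hard distributions are sharply concentrated, so this does not contradict the benefit of a large $B$ for a fixed smooth distribution.

### 4.2. A Scoring Rule That Elicits the Censoring Indicator

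We now let the forecaster submit a *report* $r$ that also describes the censoring. It consists of

- thresholds $0=\zeta_0<\zeta_1<\dots<\zeta_B=\zeta$,
- estimates $0=\hat H_0\le\hat H_1\le\dots\le\hat H_B<1$ of $\Pr(z\le\zeta_i)$, and
- predictions $p_1,\dots,p_B\in[0,1]$ of $\delta$ in the bins $(\zeta_{i-1},\zeta_i]$.

The implied forecast is
$$\hat F_r(\zeta)=1-\prod_{i=1}^B\left(\frac{1-\hat H_i}{1-\hat H_{i-1}}\right)^{p_i}.$$
This is the life-table formula of Chiang (1968). Estimation through a model for $\Pr(\delta=1\mid z)$ was studied by Dikta (1998).

Let $\phi(a)=|a|-a^2/2$ for $|a|\le1$, and let $\phi(a)=1/2$ otherwise. We define
$$
\begin{aligned}
S_{\rm Joint}(r,(z,\delta))={}&\sum_{i=1}^B\mathbb 1(\zeta_{i-1}<z\le\zeta_i)(\delta-p_i)^2+\frac1B\sum_{i=1}^{B-1}\phi(p_{i+1}-p_i)\\
&+\frac1{B^3}\sum_{i=1}^B\big(\mathbb 1(z\le\zeta_i)-\hat H_i\big)^2 .
\end{aligned}
$$
The three terms are a Brier score for $\delta$, a penalty on jumps, and a ranked probability score for $z$. The rule takes values in $[0,2]$ and does not depend on $F$, $G$, or $\gamma$.

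A report is *$\eta$-optimal* if its expected score exceeds the infimum over all reports by at most $\eta$.

**Theorem 4.5.** *For every $F\in\mathcal F$ and $G\in\mathcal C_\gamma$, every $B^{-6}$-optimal report for $S_{\rm Joint}$ satisfies*
$$|\hat F_r(\zeta)-F(\zeta)|\le\frac{17}{(1-\gamma)B}.$$

*Proof.* See Appendix A.4. ∎

**Remarks.** The function $\phi$ is the minimax concave penalty of Zhang (2010), which Stokell et al. (2021) also apply to differences. Its corner at zero keeps all cumulative residuals at $O(1/B)$, as in the taut string method (Mammen and van de Geer, 1997; Davies and Kovac, 2001). Its concavity ensures that a forecaster gains nothing from having more than $B$ bins.

Theorem 4.5 is compatible with Corollary 4.4 because the best report depends on $G$, although the rule does not. We have not optimized the constant $17$ or the tolerance $B^{-6}$.

### 4.3. Optimality of the Rate

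A *$B$-bin rule* has an arbitrary set of reports $r$, each with an implied forecast $\hat F_r(\zeta)$. For each $r$, the function $z\mapsto S(r,(z,1))$ must be constant on each of at most $B$ intervals partitioning $(0,\zeta]$. The intervals may depend on $r$.

We assume that expected scores exist and that their infimum over $r$ is finite for each $(F,G)$. We require no continuity in $r$, no uniform bound, and no bin structure for censored observations.

**Theorem 4.6.** *For every $B$-bin rule and every $\eta>0$, there are $F\in\mathcal F$, $G\in\mathcal C_\gamma$, and an $\eta$-optimal report $r$ with*
$$|\hat F_r(\zeta)-F(\zeta)|\ge\frac{\gamma}{512B}.$$
*If optimal reports always exist, this also holds for $\eta=0$.*

*Proof.* See Appendix A.5. ∎

For fixed $\gamma$, the optimal error is therefore $\Theta(1/B)$. Taking the reports to be CDFs also shows that no weight-free $B$-bin rule is strictly proper. This is a precise form of the informal claim of Yanagisawa (2023).

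## 5. Conclusion

We determined the order of the unavoidable error of weight-free scoring rules in two settings. If a nonnegative rule with a margin scores only the event distribution, the error is $\Theta(\gamma)$, however fine the grid. If the forecaster also chooses the bins and predicts the censoring indicator, it is $\Theta(1/B)$ for fixed $\gamma$.

The sharp constants remain open. We also do not know whether $B$-bin rules that are unbounded below and score only the event distribution can have an error tending to zero.

## A. Proofs of Theorems

### A.1. Realizing an Observed Distribution

In the constructions, $T$ and $C$ may temporarily take the value $\infty$. For independent $T$ and $C$, let $\mathrm{obs}(T,C)$ denote the law of $(z,\delta)$, with $z=\infty$ treated as a single outcome. The following lemma is standard (see Peterson, 1977).

**Lemma A.1.** *Consider a law of $(z,\delta)$ consisting of*

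- *uncensored observations with a bounded density $h$ on $(0,\ell]$ and total mass $d$,*
- *censored observations with masses $c_j$ at finitely many times $t_j\in(0,\ell]$ and total mass $c$, and*
- *mass $s=1-d-c>0$ at $z=\infty$.*

*Let $y(t)=\Pr(z>t)$. This law equals $\mathrm{obs}(T,C)$ for a pair in which $T$ has hazard rate $h/y$. Moreover, $q=\Pr(T<\infty)$ satisfies*
$$1-q=\exp\Big(-\int_0^\ell\frac hy\Big)=s\exp\Big(\sum_j\int_{y(t_j)}^{y(t_j)+c_j}\frac{du}u\Big),\tag{2}$$
$$d\le q\le\frac d{d+s},\qquad\Pr(C<\infty)\le\frac c{c+s}.\tag{3}$$

*Proof.* Give $C$ the discrete hazard $c_j/(y(t_j)+c_j)$ at $t_j$. The function $\log y$ decreases at rate $h/y$ between the atoms and drops by $\log(1+c_j/y(t_j))$ at $t_j$. Hence $\Pr(T>t)\Pr(C>t)=y(t)$. This gives the required observed law and (2).

We also have $s=(1-q)\Pr(C=\infty)$, $q\Pr(C=\infty)\le d\le q$, and $c\ge(1-q)\Pr(C<\infty)$. These relations give (3). ∎

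### A.2. Rearrangements

A *block* is a pair $(T,C)$ from Lemma A.1 whose length $\ell$ and censoring times $t_j$ are integers, and for which $\Pr(C<\infty)\le\gamma$.

Suppose that the law of $C$ is a finite mixture
$$\mathrm{law}(C)=\sum_{j\ge0}\lambda_j\,\mathrm{law}(C^{(j)}),\qquad C^{(0)}=\infty,\quad\Pr(C^{(j)}<\infty)\le\gamma.\tag{4}$$
Choose an integer $\ell'$ and integer shifts $0\le a_j\le\ell'-\ell$. Lemma A.1 gives a pair $(T',C')$ of length $\ell'$ with
$$\mathrm{obs}(T',C')=\sum_j\lambda_j\,\mathrm{obs}(T+a_j,\,C^{(j)}+a_j).\tag{5}$$
We call it a *rearrangement* of $(T,C)$. Without the shifts, the right side of (5) is $\mathrm{obs}(T,C)$. Thus a rearrangement preserves the totals $(d,c,s)$, although it can change $q$.

**Lemma A.2.** *Under (1), there are $\theta,\lambda^*\in(0,1)$, an integer $m\ge2$, and blocks $(T_k,C_k)_{k\ge0}$, each a rearrangement of the previous one, such that:*

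1. *the lengths satisfy $\ell_{k+1}\le m\ell_k$;*
2. *at least one of any two consecutive rearrangements has $\lambda_0\ge\lambda^*$;*
3. *$(1-\theta)|q_{k+1}-q_k|\ge\varepsilon$ for all $k$;*
4. *$(1-\theta)q_0\ge\varepsilon$, and $(1-\theta)\max\{q_k,\,1-\theta-q_k\}\ge\varepsilon$ for all $k$.*

*Proof.* We treat the two alternatives in (1) in turn.

**Case 1: $\varepsilon\le\gamma/80$.** Take $\theta=1/10$, $m=2$, $\lambda^*=1/2$, and
$$(d,c,s)=(1/2,\ \gamma/4,\ 1/2-\gamma/4).$$
By (3), every pair with these totals has $1/2\le q\le2/3$ and $\Pr(C<\infty)\le\gamma/2$. This gives property 4. The first block has length one, constant $h$, and all censoring at time one.

Given a block of length $\ell$, obtain $C^{(1)}$ by doubling the probabilities of the finite values of $C$. Then (4) holds with $\lambda_0=\lambda_1=1/2$. Take $\ell'=2\ell$, and compare the two choices $(a_0,a_1)=(\ell,0)$ and $(a_0,a_1)=(0,\ell)$.

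Both choices have the same censored masses $c_j$. In the second, the uncensored group has had all its events before any censoring occurs. Hence $y$ at each censoring time is smaller by $q/2$ than in the first. For $q/2<u\le1$,
$$\frac1{u-q/2}-\frac1u\ge\frac{q/2}{1-q/2}\ge\frac13.$$
The exponents on the right of (2) therefore differ by at least $c/3=\gamma/12$. Both values of $1-q'$ are at least $1/3$, so they differ by at least $\gamma/36$. One choice consequently has $|q'-q|\ge\gamma/72$, and we take it as the next block. Since $(1-\theta)\gamma/72=\gamma/80$, property 3 holds.

**Case 2: $\gamma\ge\gamma_0(\varepsilon)$.** Set $\theta=d=(1-\varepsilon)/4$, and let $m$ be the least integer with $d\log(m/2)\ge\log(1/d)$. Define
$$s=1/m,\qquad c=1-d-s,\qquad\gamma_0(\varepsilon)=1-ds,\qquad\lambda^*=s/2.$$
Every pair with these totals has $\Pr(C<\infty)\le1-s\le\gamma_0$. We use two rearrangements.

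*Spreading.* Take $\ell'=m\ell$ and $\lambda_0=0$. For $j=1,\dots,m$, take $\lambda_j=1/m$, $C^{(j)}=C$, and $a_j=(j-1)\ell$. The $j$th copy contributes event mass $d/m$, and on its interval
$$y\le\frac{(m-j+1)+(j-1)s}{m}\le\frac{m-j+2}m.$$
Thus $\int h/y\ge d\sum_{i=2}^{m+1}1/i\ge d\log(m/2)$. By (2), $q'\ge1-d$.

*Aligning.* Take $\ell'=2\ell$. For each censoring time $t_j$, $j\ge1$, let $C^{(j)}$ equal $t_j$ with probability $\gamma_0$ and $\infty$ otherwise. Put $\lambda_j=\Pr(C=t_j)/\gamma_0$ and $a_j=\ell-t_j$. The remaining weight satisfies
$$\lambda_0\ge1-\frac{1-s}{1-ds}\ge\frac s2,$$
and we take $a_0=0$. All censoring now occurs at time $\ell$, so $\Pr(T'\le\ell)\le d$. The observed event mass after $\ell$ is at most $1-\gamma_0=ds$. Since $y\ge s$, the cumulative hazard after $\ell$ is at most $d$. Hence $q'\le2d$.

Let the first block be the spreading of any block with these totals, and then alternate aligning and spreading. Properties 1 and 2 hold by construction. Properties 3 and 4 follow from $(1-d)(1-3d)\ge1-4d=\varepsilon$. ∎

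### A.3. Impossibility for Nonnegative Scoring Rules

*Proof of Theorem 4.3.* Take the blocks of Lemma A.2.

**Reference forecasts.** Fix $F^\circ\in\mathcal F$ with $F^\circ(\zeta)\le\theta$, and let $T^\circ\sim F^\circ$ be independent of all other variables. Let $T^\bullet$ be uniform on $(0,\zeta/2]$ with probability $1-\theta$ and infinite otherwise. Let $F^\bullet\in\mathcal F$ be the CDF of $\min\{T^\circ,T^\bullet\}$. On $[\zeta/2,\zeta]$ we have $1-F^\bullet=\theta(1-F^\circ)$.

Let $K$ bound both $|S(F^\circ,\cdot)|$ and $|S(F^\bullet,\cdot)|$ on $\Omega$.

**Placing the blocks.** Fix an even integer $L$. Put $N=2\ell_L$ and $\Delta=\zeta/(2N)$. For $0\le k\le L$ and integers $0\le n\le N-\ell_k$, let $F_{k,n}$ and $G_{k,n}$ be the distributions of
$$\min\{T^\circ,\ \Delta(T_k+n)\}\qquad\text{and}\qquad\min\{z_{\max},\ \Delta(C_k+n)\}.$$
Define $G^{(j)}_{k,n}$ in the same way from the components in (4) used at step $k$. In particular, $G^{(0)}_{k,n}=G_\infty$.

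Each $F_{k,n}$ belongs to $\mathcal F$, because $T_k$ has a bounded density and $q_k<1$. All these censoring laws belong to $\mathcal C_\gamma$, and all observations lie in $\Omega$. On $[\zeta/2,\zeta]$,
$$1-F_{k,n}=(1-q_k)(1-F^\circ).$$
By property 3, $F_{k+1,n'}$ is $\varepsilon$-wrong for $F_{k,n}$ for all $n,n'$. By property 4, at least one of $F^\circ$ and $F^\bullet$ is $\varepsilon$-wrong for $F_{k,n}$.

Define $W(F,G)=K-\mathbb E_{F,G}S(F)$. Comparing with a reference forecast and using $(\gamma,\varepsilon)$-properness gives
$$W(F_{k,n},G_{k,n})\ge0,\qquad W(F_{k,n},G^{(j)}_{k,n})\ge0.\tag{6}$$
Since $W$ is affine in $G$, (4) gives
$$W(F_{k,n},G_{k,n})=\sum_j\lambda_jW(F_{k,n},G^{(j)}_{k,n}).\tag{7}$$

**One step.** Introducing $T^\circ$ replaces an observation $(z,\delta)$ by $(T^\circ,1)$ if $T^\circ\le z$ and otherwise leaves it unchanged. This operation preserves mixtures. Hence (5) implies
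$$\mathbb E_{F_{k+1,n},\,G_{k+1,n}}S(F_{k+1,n})=\sum_j\lambda_j\,\mathbb E_{F_{k,n+a_j},\,G^{(j)}_{k,n+a_j}}S(F_{k+1,n}).$$
In each term on the right, the forecast is $\varepsilon$-wrong. Apply the margin for $j=0$ and $(\gamma,\varepsilon)$-properness for $j\ge1$. We obtain
$$W(F_{k+1,n},G_{k+1,n})\le\sum_j\lambda_jW\big(F_{k,n+a_j},G^{(j)}_{k,n+a_j}\big)-\lambda_0\eta.\tag{8}$$

**Summing over translations.** Let $A_k=\sum_{n=0}^{N-\ell_k}W(F_{k,n},G_{k,n})$. For $k<L$, sum (8) over $0\le n\le N-\ell_{k+1}$. There are at least $N/2$ such indices.

For each $j$, the indices $n+a_j$ are distinct members of $\{0,\dots,N-\ell_k\}$. By (6), adding the missing indices can only increase the right side. Equation (7) then gives
$$A_{k+1}\le A_k-\lambda_0\eta N/2.$$
Since $A_L\ge0$, property 2 yields $A_0\ge\lambda^*\eta NL/4$. The sum $A_0$ has at most $N$ terms, so some $n$ satisfies
$$\mathbb E_{F_{0,n},G_{0,n}}S(F_{0,n})\le K-\lambda^*\eta L/4.\tag{9}$$

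The density of $F_{0,n}$ is $O(1/\Delta)=O(m^L)$, with a constant independent of $L$ and $n$. For large $D$, we can therefore choose an even $L\ge\log D/(2\log m)$ for which this density is at most $D$. The theorem follows with $\kappa=\lambda^*/(8\log m)$. ∎

*Proof of Corollary 4.4.* Suppose that the conclusion fails. Then $S$ is $(\gamma,\varepsilon)$-proper, and (9) holds for arbitrarily large $L$. This contradicts (a).

Under (b), let $M$ bound the absolute scores of uncensored observations. Let $c_j$ and $t_j$ be the censored masses and times of block $0$. Let $G'$ put mass $c_j$ at $\Delta(t_j+n)$ and the remainder at $z_{\max}$. Then $G'\in\mathcal C_\gamma$, because $c\le\Pr(C_0<\infty)\le\gamma$.

The pairs $(F^\circ,G')$ and $(F_{0,n},G_{0,n})$ give the same probability to each censored outcome. Also, $F_{0,n}$ is $\varepsilon$-wrong for $F^\circ$ by property 4. Hence
$$\mathbb E_{F_{0,n},G_{0,n}}S(F_{0,n})\ge\mathbb E_{F^\circ,G'}S(F_{0,n})-2M\ge\mathbb E_{F^\circ,G'}S(F^\circ)-2M\ge-K-2M.$$
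This again contradicts (9). ∎

### A.4. A Scoring Rule That Elicits the Censoring Indicator

*Proof of Theorem 4.5.* We may assume $B>17$, since otherwise the bound exceeds one. Let $H(t)=\Pr(z\le t)$.

Consider step functions $p:(0,\zeta]\to[0,1]$ with any finite number of left-open, right-closed bins. Define
$$J(p)=\mathbb E\big[\mathbb 1(z\le\zeta)(\delta-p(z))^2\big]+\frac1B\sum_i\phi(p_{i+1}-p_i),$$
and let $J^*$ be the infimum of $J$ over all these functions.

**Step 1: $B$ bins suffice to approach $J^*$.** Suppose that a bin has $k\in\{1,2\}$ neighbors and probability $\mu\le k/(2B)$. View $J$ as a function of the value $x$ on this bin. Except at the neighbors' values, its second derivative is $2\mu-k/B\le0$. It therefore has a minimum on $[0,1]$ at a neighbor's value, at $0$, or at $1$.

Let $v$ be the largest neighboring value. Moving $x$ from $v$ to $1$ reduces the squared error by at most $\mu(1-v)^2$. For each neighboring value $v'$, it raises the penalty by
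$$\frac1B\int_v^1\big(1-(x-v')\big)\,dx\ge\frac{(1-v)^2}{2B}.$$
Thus $1$ is no better than $v$. By symmetry, $0$ is no better than the smallest neighboring value. We can therefore merge the bin with a neighbor without increasing $J$.

Repeat until no such bin remains. If $b\ge2$ bins are left, their total probability exceeds $2(b-1)/(2B)$. Hence $b\le B$. A function with fewer bins can be written with exactly $B$ bins by repeating values, which leaves $J$ unchanged.

**Step 2: consequences of near-optimality.** The expected score of a report is
$$J(p)+\frac1{B^3}\sum_{i=1}^B\Big[H(\zeta_i)(1-H(\zeta_i))+(\hat H_i-H(\zeta_i))^2\Big].$$
By Step 1, its infimum is at most $J^*+1/(4B^2)$. A $B^{-6}$-optimal report therefore satisfies
$$J(p)\le J^*+\beta,\qquad\beta=\frac1{4B^2}+\frac1{B^6}.\tag{10}$$
Replacing each $\hat H_i$ by $H(\zeta_i)$ can save at most $B^{-6}$. Hence $\sum_i(\hat H_i-H(\zeta_i))^2\le B^{-3}$, and the Cauchy–Schwarz inequality gives
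$$\sum_{i=1}^B|\hat H_i-H(\zeta_i)|\le1/B.\tag{11}$$

**Step 3: cumulative residuals.** For $t\le\zeta$, let $R(t)=\mathbb E[\mathbb 1(z\le t)(\delta-p(z))]$.

Add a real number $a$ to $p$ on $(0,t]$. This changes the squared error by at most $-2aR(t)+a^2$. It alters at most one jump, so it raises the penalty by at most $|a|/B$. Clipping the result to $[0,1]$ increases neither term.

By (10), $2aR(t)-a^2-|a|/B\le\beta$ for every $a$. Maximizing over $a$ gives
$$|R(t)|\le\frac1{2B}+\sqrt\beta\le\frac1B+\frac1{B^3}.\tag{12}$$

**Step 4: change of time scale.** Let $H^{-1}(u)=\inf\{t:H(t)\ge u\}$. For $0<u\le H(\zeta)$, define
$$\alpha(u)=\Pr(\delta=1\mid z=H^{-1}(u)),\qquad\tilde\alpha(u)=p(H^{-1}(u)).$$
Set both functions to zero for $u>H(\zeta)$. The integral $\int_0^u(\alpha-\tilde\alpha)$ equals $R(t)$ at $u=H(t)$ for $t\le\zeta$. It is continuous, affine across each jump of $H$, and constant after $H(\zeta)$. It therefore obeys the bound in (12) for every $u$.

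With $p_{B+1}=0$, we have
$$\tilde\alpha(u)=\sum_{i=1}^B(p_i-p_{i+1})\,\mathbb 1(u\le H(\zeta_i)).$$
Define $\hat\alpha$ by replacing $H(\zeta_i)$ with $\hat H_i$ in this sum. By (11), $\int_0^1|\tilde\alpha-\hat\alpha|\le1/B$. Consequently,
$$\sup_u\Big|\int_0^u(\alpha-\hat\alpha)\Big|\le\rho,\qquad\rho=\frac2B+\frac1{B^3}.\tag{13}$$

**Step 5: the survival probability.** Let
$$\sigma(u)=\exp\Big(-\int_0^u\frac{\alpha(v)}{1-v}\,dv\Big),$$
and define $\hat\sigma$ likewise from $\hat\alpha$. For $u\ge\hat H_B$, we have $\hat\sigma(u)=1-\hat F_r(\zeta)$.

Since $T$ is continuous, $\alpha$ vanishes across the jumps of $H$. Independence of $T$ and $C$ then gives
$$\int_0^{H(\zeta)}\frac{\alpha(v)}{1-v}\,dv=\int_0^\zeta\frac{\Pr(z\in dt,\ \delta=1)}{1-H(t)}=\int_0^\zeta\frac{dF}{1-F}.$$
Thus $\sigma(u)=1-F(\zeta)$ for $u\ge H(\zeta)$.

Because $\alpha\le1$, the ratio $\sigma(u)/(1-u)$ is nondecreasing. At $u=H(\zeta)$ it equals $1/\Pr(C>\zeta)$. Therefore
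$$\sigma(u)\le\frac{1-\min\{u,H(\zeta)\}}{1-\gamma}.$$

Put $u^*=\min\{\max\{H(\zeta),\hat H_B\},\ 1-2\rho\}$. By (11), $u^*\le H(\zeta)+\rho$. The last display and integration by parts in (13) give, respectively,
$$\sigma(u^*)\le\frac{3(1-u^*)}{2(1-\gamma)},\qquad\Big|\log\frac{\hat\sigma(u^*)}{\sigma(u^*)}\Big|\le\frac{2\rho}{1-u^*}\le1.$$

If $u^*=\max\{H(\zeta),\hat H_B\}$, the error is $|\hat\sigma(u^*)-\sigma(u^*)|$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, it is at most $6\rho/(1-\gamma)$.

Otherwise, $1-u^*=2\rho$. Both $\sigma$ and $\hat\sigma$ are nonincreasing, so both survival probabilities lie in $[0,\,3e\rho/(1-\gamma)]$.

In either case, the error is at most $3e\rho/(1-\gamma)<17/((1-\gamma)B)$. ∎

### A.5. Optimality of the Rate

*Proof of Theorem 4.6.* Divide $(0,\zeta]$ into $2B$ equal cells. For $\omega\in\{0,1\}^{2B}$, define an observed law as follows.

- Cell $j$ has censored mass $\gamma/(16B)$ at its midpoint.
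- Cell $j$ has event mass $1/(4B)$, uniform on its left half if $\omega_j=0$ and on its right half if $\omega_j=1$.
- An additional event mass $1/8$ is uniform on $(0,\zeta]$.

The totals are $d=5/8$, $c=\gamma/8$, and $s=(3-\gamma)/8\ge1/4$. Apply Lemma A.1. Replace $T=\infty$ by a uniform time in $(\zeta,z_{\max}]$, and replace $C=\infty$ by $z_{\max}$. We obtain $F_\omega\in\mathcal F$ and, by (3), $G_\omega\in\mathcal C_\gamma$.

Choose $(r,\omega)$ whose expected score is within $\eta$ of the infimum over **both** the report and $\omega$. There are finitely many $\omega$, so $\eta=0$ is allowed if optimal reports exist.

The report $r$ has at most $B-1$ interior thresholds. Hence at least $B$ cells contain no threshold in their interior. Changing $\omega$ in these cells leaves the expected score of $r$ unchanged. That score remains within $\eta$ of the joint infimum, so $r$ is $\eta$-optimal for every modified law.

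Changing one $\omega_j$ from $1$ to $0$ lowers $y$ at the midpoint of cell $j$ by $1/(4B)$ and does not affect the other midpoints. Since $1/(u-x)-1/u\ge x$ for $0<x<u\le1$, the exponent on the right of (2) increases by at least $\gamma/(64B^2)$.

Now set the free coordinates all to $0$ in one law and all to $1$ in another. By (2), the two values of $F(\zeta)$ differ by at least
$$s\cdot B\cdot\frac{\gamma}{64B^2}\ge\frac\gamma{256B}.$$
The report $r$ is $\eta$-optimal for both laws, and $\hat F_r(\zeta)$ differs from one of the two values by at least $\gamma/(512B)$. ∎
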